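\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Neural Energy Descent on Shallow ReLU$^k$ Networks:\\ Population Convergence from Random Initialization\\ without a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural energy descent (NED) trains a network by projecting an evolution equation onto its tangent space. Hao, Wang, Xu and Yang proposed it in the expectation that it finds a global minimizer as the width tends to infinity. We prove a quantitative form of this statement for one-hidden-layer ReLU$^k$ networks ($k$ odd) with a polynomial skip connection, trained on the population loss with Student-type inputs in $\R^d$. The flow starts from a Gaussian initialization of any scale and is not regularized. It may be continued past singularities by freezing hidden weights in any manner. For every target with a bounded ridge density, a network of width $m$ stays for all time within $\tilde O(m^{-1/2})$ of the ideal trajectory, with high probability. If the density has a positive lower bound, or if it is $C^1$ without degenerate zeros and $d>4k+2$, the bound improves to $\tilde O(m^{-1/2-(2k+1)/(2d)})$. The loss then comes within a polylogarithmic factor of its global infimum at the same width. For Tikhonov damping and initial scale at most one, we obtain a bound better than $m^{-1/4}$, uniformly as the damping vanishes. The mechanism is that the roughness of the initial network prevents its tangent space from collapsing. We also prove a width-independent a priori error bound for NED ($k\ge3$) applied to a linear parabolic equation on the sphere, for even solutions whose ridge density has no degenerate zeros.
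\end{abstract}

\section{Introduction}

Many methods for regression and for partial differential equations (PDEs) move the parameters of a network so that the network follows an evolution equation as closely as its tangent space allows. Examples are moving finite elements \cite{Miller}, natural gradient methods \cite{Amari,MZ}, evolutional networks \cite{DuZaki} and neural Galerkin schemes \cite{BPV}. The neural energy descent (NED) of Hao, Wang, Xu and Yang \cite{NED} applies this principle to the gradient flow of a convex energy. The flow in function space tends to the global minimizer, and it is argued in \cite{NED} that the network should do the same in the limit of infinite width. That paper proves that \emph{some} smooth path of networks stays near the ideal trajectory. Whether the path generated by NED does so was left open.

The difficulty is that the tangent space moves. Neurons can collide or lose their outer weights, and parameters can diverge \cite{Zuazua}. The tangent space may then cease to approximate the required velocity, which is called tangent space collapse in \cite{ZCVP}. For the population loss, a larger width makes the Jacobian worse conditioned, so the perturbation argument of the kernel regime is unavailable.

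Existing theory avoids this difficulty in one of three ways. The first is to fix a finite data set and take a much larger width, so that the Jacobian keeps full row rank \cite{ZMG,Cayci}. The second is to use a regularization that persists in the infinite-width limit and keeps the dynamics in a kernel regime \cite{RSS1,RSS2}. The third is to bound the error by quantities that are assumed or monitored along the path. These include the curvature of the model \cite{Lubich}, the defect of the projection \cite{FLLN,ZCVP} and the quality of a moving mesh \cite{Dupont}. The closest work of this kind \cite{ZWY} assumes a nondegenerate Jacobian and a bound on the one-step approximation error. We know of no result showing that the unregularized population flow from a random initialization becomes accurate as the width grows.

This paper proves such a result, with rates, for shallow ReLU$^k$ networks with $k$ odd, a polynomial skip connection and Student-type inputs. It covers every target with a bounded ridge density. Under a nondegeneracy condition on the target, the final loss is globally optimal up to logarithms. The rate $m^{-1/2-(2k+1)/(2d)}$ itself is known from approximation theory \cite{Bach,SiegelXu}, and it is attained with fixed hidden weights \cite{LMX}. Our contribution is that the nonlinear flow attains it, although we have no bound on how its hidden weights move.

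The main idea is to use the initial network as a certificate. Viewed as a distribution on the space of neurons, a random network resembles white noise, so it has a detectable mass in every small cell. A network without a neuron in that cell has no mass there. We show that, after a rescaling, NED changes these local masses slowly as long as every cell contains a neuron. Hence no cell empties before the target has been learned. From then on, a monotonicity formula keeps the error small.

The rest of the paper is arranged as follows. Section 2 formulates NED for supervised learning and for PDEs. Section 3 states the convergence theorems, and Section 4 concludes. The proofs are in the appendices.

\section{Formulation of NED}

Throughout, $d\ge1$ is the input dimension, $k\ge1$ is odd, and
\[
r=k+\frac{d+1}{2},\qquad\text{so that}\qquad \frac rd=\frac12+\frac{2k+1}{2d}.
\]
Let $\PP=S^d/\{\pm1\}$ be the projective space with its invariant probability measure. Functions on $\PP$ are even functions on the sphere.

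\subsection{NED for Supervised Learning}

Put $\tx=(x,1)$ and $\sigma_k(s)=\max\{s,0\}^k$. We consider the networks
\begin{equation}\label{eq:net}
U(x;\theta)=\sum_{i=1}^m a_i\sigma_k(w_i\cdot\tx)+\pi(x),\qquad \theta=(a,w,\pi)\in\R^m\times(S^d)^m\times\mathcal P_k ,
\end{equation}
where $\mathcal P_k$ is the space of polynomials of degree at most $k$, with the Euclidean norm of the coefficients. For $k=1$ this is a ReLU network with biases and an affine skip connection. The inputs have the distribution
\begin{equation}\label{eq:mu}
d\mu(x)=p(\tx/|\tx|)\,|\tx|^{-2r}dx,\qquad p\in C^\infty(\PP),\quad p>0 .
\end{equation}
For constant $p$ this is a Student distribution with $2k+1$ degrees of freedom. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, $U(t)=U(\cdot;\theta(t))$, and $J$ for the derivative of $\theta\mapsto U(\cdot;\theta)\in L^2(\mu)$.

For a target $f$, the ideal trajectory solves $\partial_tu+u=f$ with $u(0)=U(0)$, that is,
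\begin{equation}\label{eq:ideal}
u(t)=e^{-t}U(0)+(1-e^{-t})f .
\end{equation}
The population form of NED \cite[Sections 2.1 and 4.1]{NED} is
\begin{equation}\label{eq:ned}
\dot\theta=J^+(f-U),
\end{equation}
where $J^+$ is the Moore--Penrose inverse. The rank of $J$ drops when an outer weight vanishes or two neurons meet, and we do not claim that \eqref{eq:ned} has a global solution. We therefore work with a larger class of paths.

\begin{definition}\label{def:path}
An \emph{NED path} is a locally absolutely continuous $\theta$ on an interval $[0,t_{\max})$, $t_{\max}\le\infty$, with the following property. For almost every $t$ there is a set $I(t)\subseteq\{1,\dots,m\}$ such that $\dot\theta(t)$ minimizes $\|J\zeta-(f-U)\|$ among the velocities $\zeta$ whose $w_i$-component vanishes for $i\notin I(t)$.
\end{definition}

Thus hidden weights may be frozen and released at will, and any least squares solution may be used. Every solution of \eqref{eq:ned} is an NED path with nothing frozen. Another common way to pass singularities is the \emph{damped NED}
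\begin{equation}\label{eq:damped}
\dot\theta=\arg\min_\zeta\ \|J\zeta-(f-U)\|^2+\lambda^2|\zeta|^2,\qquad\lambda>0 .
\end{equation}
Both give global paths. Let $o\in\PP$ be the class of $(0,\dots,0,1)$.

\begin{lemma}\label{lem:exist}
Let $f\in L^2(\mu)$. Equation \eqref{eq:damped} has a global solution from every initial value. Suppose that $o,w_1(0),\dots,w_m(0)$ are distinct in $\PP$, and let $\epsilon>0$. Then there is a global NED path in which $w_i$ is free until $|a_i|\le\epsilon$ or $w_i$ is within distance $\epsilon$ in $\PP$ of $o$ or of another neuron.
\end{lemma}

\subsection{NED for Solving PDEs}\label{sec:pde}

Let $k\ge3$, and let $\mL=1-\Delta$, where $\Delta$ is the Laplace--Beltrami operator. For $f,g\in C^\infty(\PP)$, the problem $\mL u=f$ is solved through
\begin{equation}\label{eq:pde}
\partial_tu+\mL u=f,\qquad u(0)=g .
\end{equation}
Here the network is $U(z;\theta)=\frac12\sum_{i=1}^ma_i|w_i\cdot z|^k$ with $z\in S^d$ and $\theta=(a,w)$. Each unit is a pair of ReLU$^k$ neurons. With all weights free, NED reads
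\begin{equation}\label{eq:nedpde}
\dot\theta\in\arg\min_\zeta\ \|J\zeta+\mL U-f\|_{L^2(\PP)}^2+\lambda^2|\zeta|^2,\qquad\lambda\ge0 .
\end{equation}
For $\lambda>0$ the solutions are global. Indeed, the energy $\frac12\la\mL U,U\ra-\la f,U\ra$ is bounded below and decreases at a rate of at least $\lambda^2|\dot\theta|^2$.

\section{Convergence Theory for NED}

We first describe the targets and the initialization.

\begin{definition}\label{def:density}
The \emph{ridge density} of $f\in L^2(\mu)$ is the unique distribution $\nu_f\in H^{-r}(\PP)$ with
\[
f(x)=\tfrac12\int_\PP|w\cdot\tx|^k\,\nu_f(w)\,dw
\]
(see Lemma \ref{lem:K}). For a function on $\PP$ it is defined in the same way, with $z\in S^d$ in place of $\tx$. A \emph{degenerate zero} of a $C^1$ density is a point where the density and its gradient both vanish.
\end{definition}

If $f(x)/|\tx|^k$ is a smooth function of $\tx/|\tx|\in\PP$, then $\nu_f$ is smooth. In particular, every Schwartz function has a bounded ridge density.

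\begin{definition}\label{def:init}
The \emph{Gaussian initialization of scale $\alpha>0$} is $a_i(0)=\alpha m^{-1/2}\gamma_i$ and $\pi(0)=0$, where the $\gamma_i$ are standard Gaussians, the $w_i(0)$ are uniform on $S^d$, and all are independent.
\end{definition}

The values $\alpha=1$ and $\alpha=m^{-1/2}$ are the kernel and mean-field scalings. In the next three statements $m\ge m_0(d,k,p)$. They hold on one event for $(\gamma,w(0))$, which has probability at least $1-1/m$ and does not depend on $f$, $\alpha$, $\lambda$ or the path. The constants $C,c>0$ depend only on $d,k,p,f$, and the exponent $\kappa$ only on $d,k$.

\begin{theorem}\label{thm:main}
Let the network and the inputs be as in \eqref{eq:net} and \eqref{eq:mu}, and let $\nu_f\in L^\infty(\PP)$. Every NED path from the Gaussian initialization of any scale satisfies
\[
\|U(t)-u(t)\|\le\epsilon_m\ \text{ for all }t,\qquad \|\partial_tU+U-f\|\le\epsilon_m\ \text{ for almost all }t,
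\]
where $\epsilon_m$ is as follows.
\begin{enumerate}[label=(\roman*)]
\item In general, $\epsilon_m=Cm^{-1/2}(\log m)^\kappa$.
\item One can take $\epsilon_m=Cm^{-r/d}(\log m)^\kappa$ if either
\begin{enumerate}[label=(\alph*)]
\item $\operatorname{ess\,inf}\nu_f>0$, or
\item $\nu_f$ is $C^1$ without degenerate zeros, and $d>4k+2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The second inequality says that the semi-discrete equation of \cite{NED} holds up to $\epsilon_m$ along the whole path. In this sense the tangent space never collapses, even if its dimension drops. Densities without degenerate zeros are open and dense in $C^1(\PP)$. For ReLU and $d\ge7$, part (ii) therefore covers a generic $C^1$ density.

As a corollary, NED solves the nonconvex training problem up to logarithms.

\begin{corollary}\label{cor:opt}
Under (a) or (b), $\inf_\theta\|U(\cdot;\theta)-f\|\ge cm^{-r/d}$. Hence every global NED path from the Gaussian initialization satisfies
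\[
\|U(t)-f\|\le C(\log m)^\kappa\inf_\theta\|U(\cdot;\theta)-f\|\qquad\text{whenever }e^t\ge m^{r/d}\|U(0)-f\| .
\]
The infimum is over all networks \eqref{eq:net} of the same width.
\end{corollary}

Condition (a) can always be arranged by a fixed shift. The function $|\tx|^k$ has a constant positive ridge density. Training $U-\Lambda|\tx|^k$ on $f$ is the same as training $U$ on $f+\Lambda|\tx|^k$. For large $\Lambda$, this ansatz thus has the rate in (ii) for any target with a bounded density, in any dimension.

The next theorem treats damping in place of freezing. Its exponent exceeds $1/4$ in every dimension, and there is no lower bound on $\lambda$.

\begin{theorem}\label{thm:damped}
In the setting of Theorem \ref{thm:main}, let $0<\alpha\le1$ and $0<\lambda\le m^{-r/d}$. Every solution of \eqref{eq:damped} from the Gaussian initialization satisfies
\[
\sup_{t\ge0}\|U(t)-u(t)\|\le Cm^{-r/(2r+d)}(\log m)^\kappa .
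\]
\end{theorem}

Diffusion destroys the roughness of the initial network, so the PDE case needs a different certificate. There the solution itself plays this role.

\begin{theorem}\label{thm:pde}
In the setting of Section \ref{sec:pde}, suppose that $\nu_{u(t)}$ has no degenerate zero for any $t\in[0,\infty]$, where $u(\infty)=\mL^{-1}f$. There is $C=C(d,k,f,g)$ with the following property. For every $m$, every $\lambda\ge0$ and every locally absolutely continuous solution of \eqref{eq:nedpde},
\[
\|U(t)-u(t)\|_{H^1}\le C\Big(\|U(0)-g\|_{H^1}+\lambda\big(|a(0)|+\sqrt m\,\big)\Big)
\]
on the whole interval of existence.
\end{theorem}

Any method of fitting the initial value thus passes its rate on to all later times.

\begin{corollary}\label{cor:pde}
Under the hypothesis of Theorem \ref{thm:pde}, there are initial networks for which $\|U(t)-u(t)\|_{H^1}\le Cm^{-(r-1)/d}$ on the whole interval of existence, for all $0\le\lambda\le m^{-1/2-(r-1)/d}$. No network of width $m$ approximates $u(\infty)$ in $H^1$ to better than $cm^{-(r-1)/d}$.
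\end{corollary}

The hypothesis holds for all smooth even data once a large constant is added to $f$ and $g$, which adds the same constant to $u$. The following observation shows why zeros matter. If all $a_i(0)>0$ and $J$ stays injective, then no $a_i$ can vanish, so the ridge density of $U$ stays nonnegative. Once $\nu_{u(t)}$ takes a negative value, such a path has an error bounded below independently of $m$.

\section{Conclusion}

For shallow ReLU$^k$ networks with $k$ odd, a polynomial skip connection and Student-type inputs, we have shown that the population NED follows its ideal trajectory from a random initialization, for every target with a bounded ridge density. For nondegenerate targets it reaches the global infimum of the loss up to logarithms. No regularization or rank condition is needed for these estimates.

Several questions remain open. We have not treated sampling or time stepping, so the generalization question of \cite{NED} is not answered here. The proof uses that the loss controls the distribution of neurons locally, and we do not have this property for compactly supported inputs or for deep networks. We also do not know whether the rate $m^{-r/d}$ holds for all bounded densities without a shift, or for the damped flow.

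\appendix

\section{Notations and Basic Lemmas}

The spaces $L^q$ and $H^s$ are taken on $\PP$, and $\la\cdot,\cdot\ra$ is the pairing of functions and distributions there. The constants $C,c>0$ may change from line to line. They never depend on $m$, $\alpha$, $\lambda$, the time or the positions of the neurons.

We use the following standard facts about scalar pseudodifferential operators on a closed manifold \cite{Taylor}. An operator of order $q$ maps $H^s$ to $H^{s-q}$. The commutator of operators of orders $q,q'$ has order $q+q'-1$. An injective self-adjoint elliptic operator of order $q$ has a pseudodifferential inverse of order $-q$.

\subsection{Networks as Distributions}

The link between ReLU networks and Radon transforms is well known \cite{Ongie}. We need it in the following form. Put
\[
R\nu(z)=\tfrac12\int_\PP|w\cdot z|^k\nu(w)\,dw,\qquad \Phi\nu(x)=|\tx|^kR\nu(\tx/|\tx|).
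\]

\begin{lemma}\label{lem:K}
The operator $R$ commutes with $\Delta$ and is an isomorphism $H^{s-r}\to H^s$ for every $s$. The operator $\Phi$ is an isomorphism $H^{-r}\to L^2(\mu)$. Moreover, $\|\Phi\nu\|^2=\la K\nu,\nu\ra$, where $K$ is an invertible elliptic pseudodifferential operator of order $-2r$. Its inverse $P$ satisfies $\la PF,F\ra\ge c\|F\|_{H^r}^2$.
\end{lemma}

\begin{proof}
Let $\mF\nu(z)=\int\delta(w\cdot z)\nu(w)\,dw$ be the Funk transform. It commutes with $\Delta$ and is injective on even distributions \cite{Helgason}. By the theorem of Guillemin on generalized Radon transforms \cite[Chapter VI]{GS}, \cite{Quinto}, for smooth $p>0$ the operator $\mF p\mF$ is an elliptic pseudodifferential operator of order $1-d$ on $\PP$. For $d=1$ this is immediate, since $\mF$ is a multiple of a rotation.

On the sphere, the operator $\Delta+q(q+d-1)$ maps $|w\cdot z|^q$ to $q(q-1)|w\cdot z|^{q-2}$ for odd $q\ge3$, and to $2\delta(w\cdot z)$ for $q=1$. Hence
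\[
BR=k!\,\mF,\qquad B=\prod_{q=1,3,\dots,k}\big(\Delta+q(q+d-1)\big).
\]
The eigenvalues of $-\Delta$ on $\PP$ are $j(j+d-1)$ with $j$ even, so $B$ is invertible.

The measure on $\PP$ corresponds to a multiple of $|\tx|^{-d-1}dx$. Thus $K$ is a positive multiple of $RpR=(k!)^2B^{-1}\mF p\mF B^{-1}$. This operator is elliptic of order $1-d-2(k+1)=-2r$, nonnegative and injective. It is therefore a nonnegative isomorphism $H^{-r}\to H^r$, so its quadratic form and that of its inverse are coercive. The range of $R$ on $H^{-r}$ is then closed in $L^2$, and it contains all even spherical harmonics. This proves the claims for $s=0$. The other values of $s$ follow by commuting with powers of $1-\Delta$.
\end{proof}

In the supervised setting we identify a function with its ridge density. Thus $\|\cdot\|$ is a Hilbert norm on $H^{-r}$, equivalent to the usual one.

Since $H^r\subset C^{k,1/2}$, the map $w\mapsto\delta_w\in H^{-r}$ is $C^k$. Differentiating $|y\cdot x+1|^k$ at $y=0$ up to order $k$ shows that $\mathcal P_k$ is identified with the space $T_o$ of distributions of order at most $k$ supported at $o$. Because $\sigma_k(s)=\frac12(|s|^k+s^k)$, the network \eqref{eq:net} belongs to $\sum_ia_i\delta_{w_i}+T_o$. The functions $J\zeta$ allowed in Definition \ref{def:path} form the space
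\begin{equation}\label{eq:T}
T=T_o+\operatorname{span}\{\delta_{w_i}:1\le i\le m\}+\operatorname{span}\{\text{first derivatives of }\delta_{w_i}:i\in I,\ a_i\ne0\}.
\end{equation}
Let $S=\{o,w_1,\dots,w_m\}\subset\PP$. The space $T$ has three properties:
\begin{itemize}
\item it contains $U$ and every $\delta_w$ with $w\in S$;
\item its elements are supported in $S$;
\item it is invariant under multiplication by smooth functions.
\end{itemize}
Let $\Pi$ be the orthogonal projection onto $T$ for the norm $\|\cdot\|$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Every NED path satisfies
\begin{equation}\label{eq:proj}
\dot U=\Pi(f-U)=\Pi f-U\quad\text{almost everywhere}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
In both cases $\|U-f\|$ is nonincreasing. The vector field in \eqref{eq:damped} is continuous, and comparison with $\zeta=0$ gives $|\dot\theta|\le\|U-f\|/\lambda$. Peano's theorem then gives a global solution.

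For the second claim, freeze $w_i$ permanently when one of the two events occurs. This happens at most $m$ times. The points of $S$ stay uniformly separated, so the bound on $\|U\|$ bounds $a$, and then $\pi$. Point masses at distinct points and their derivatives are linearly independent. Hence $J$ is injective on the free variables. Between freezing times the least squares velocity is therefore a continuous vector field, and the path stays in a compact subset of its domain.
\end{proof}

\subsection{Dyadic Cubes}

The sets $\{w:|w^{(j)}|=\max_l|w^{(l)}|\}$, $1\le j\le d+1$, cover $\PP$ and have disjoint interiors. We call them \emph{faces}, and identify each with $[-1,1]^d$ by dividing by the $j$-th coordinate. A \emph{cube} is a closed dyadic subcube $Q$ of a face, and $\ell_Q$ is its side. Cubes are called disjoint if their interiors are. A \emph{hole} is a cube that does not meet $S$.

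Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]^d$. Let $\psi_Q$ be its rescaled copy on $Q$. The two lemmas in this subsection use only that $r>d/2$.

\begin{lemma}\label{lem:bump}
For every finite family of disjoint cubes and every $\eta\in H^{-r}$,
\[
\sum_Q\ell_Q^{2r-d}\la\psi_Q,\eta\ra^2\le C\|\eta\|_{H^{-r}}^2 .
\]
\end{lemma}

\begin{proof}
The supports are disjoint, so $\|\sum c_Q\psi_Q\|_{H^s}^2\le C\sum c_Q^2\ell_Q^{d-2s}$ for integers $s\ge0$. Interpolation gives the same bound for $s=r$, and the claim is its dual.
\end{proof}

Let $|G|_Q$ be the Sobolev--Slobodeckij seminorm of order $r$ on $Q$. If $Q$ is a face, let it be the full $H^r(Q)$ norm instead. For disjoint cubes, $\sum_Q|G|_Q^2\le C\|G\|_{H^r}^2$. The next lemma combines the norming set technique of \cite{NWW} with a local scale, as in \cite{DeVoreRon}.

\begin{lemma}\label{lem:part}
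There is a power of two $M_0=M_0(d,r)$ with the following property. For every finite $S\subset\PP$ and every dyadic $h\le1/M_0$, there is a partition $\mQ$ of $\PP$ into cubes of side at least $2M_0h$ such that:
\begin{enumerate}[label=(\roman*)]
\item Every $Q\in\mQ$ with $\ell_Q>2M_0h$ contains a hole $Q^\circ$ of side $\ell_Q/(2M_0)$. We call these cubes \emph{large}. There are none if $S$ meets every cube of side $h$.
\item If $G\in H^r$ vanishes on $S$, then $\|G\|_{L^2(Q)}\le C\ell_Q^r|G|_Q$ for all $Q\in\mQ$.
\item For $\nu\in L^\infty$ there are numbers $c_w$ with $\sum_{w\in S}|c_w|\le2\|\nu\|_{L^1}$ and
\[
\Big\|\nu-\sum_{w\in S}c_w\delta_w\Big\|_{H^{-r}}^2\le C\|\nu\|_{L^\infty}^2\sum_{Q\in\mQ}\ell_Q^{2r+d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call $Q$ \emph{full} if $S$ meets all its subcubes of side $\ell_Q/M_0$. By Markov's inequality for polynomials, we can fix $M_0$ so that
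\begin{equation}\label{eq:norming}
\|q\|_{L^\infty(Q)}\le2\max_{S\cap Q}|q|\qquad\text{if $Q$ is full and }\deg q<r .
\end{equation}
Start from the faces. Split a cube into its $2^d$ children whenever its side exceeds $2M_0h$ and all the children are full. The final cubes form $\mQ$. Each is full or is a face, and (i) holds by construction.

Let $Q$ be full. By the Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding, there is a polynomial $q$ of degree less than $r$ with $\|G-q\|_{L^\infty(Q)}\le C\ell_Q^{r-d/2}|G|_Q$. Together with \eqref{eq:norming}, this gives (ii).

By \eqref{eq:norming} and the Hahn--Banach theorem, there is a measure $\nu_Q$ on $S\cap Q$, of total variation at most $2\|\nu\|_{L^1(Q)}$, that agrees with $\nu1_Q$ on all polynomials of degree less than $r$. Hence, for every $G\in H^r$,
\[
|\la G,\nu1_Q-\nu_Q\ra|\le C\|\nu\|_{L^\infty}\ell_Q^{r+d/2}|G|_Q .
\]
For a face, (ii) is trivial and the last bound holds with $\nu_Q=0$. Summing over $\mQ$ with the Cauchy--Schwarz inequality proves (iii).
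\end{proof}

\section{Convergence of NED}

\subsection{Preliminaries on the Initialization and the Projection}

Put $\xi=m^{-1/2}\sum_i\gamma_i\delta_{w_i(0)}$ and $V_0=U(0)/\alpha$, so that $V_0\in\xi+T_o$. The first lemma says that $\xi$ behaves like white noise down to a scale slightly above $m^{-1/d}$.

\begin{lemma}\label{lem:noise}
There are dyadic numbers $M\ge1$ and $h$ with $M^d\asymp\log m$ and $h^d\asymp(\log m)^2/m$ such that, for large $m$, the following hold with probability at least $1-1/m$.
\begin{enumerate}[label=(\roman*)]
\item Every cube $Q$ with $\ell_Q\ge h$ contains a cube $Q'$ of side $\ell_Q/M$ with $|\la\psi_{Q'},\xi\ra|\ge c_0\ell_{Q'}^{d/2}$, where $c_0=c_0(d)>0$.
\item For every such $Q$ and every $G\in H^r$,
\[
|\la G,\xi1_Q\ra|\le C\sqrt{\log m}\,\big(\|G\|_{L^2(Q)}+\ell_Q^r|G|_Q\big).
\]
\item $\|\xi\|+\|V_0\|\le C\sqrt{\log m}$ and $|a(0)|\le2\alpha$.
\end{enumerate}
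\end{lemma}

\begin{proof}
Choose $M^d$ and $m(h/M)^d$ to be sufficiently large multiples of $\log m$. There are $O(m)$ cubes of side at least $h/M$, and almost surely no $w_i(0)$ lies on the boundary of one. By Chernoff's bound, the following holds outside an event of probability $O(m^{-2})$. Each such cube of side $\ell$ contains at most $Cm\ell^d$ of the points, and its concentric half contains at least $c_0^2m\ell^d$. We condition on such points.

For a given $Q$, the $M^d$ variables $\la\psi_{Q'},\xi\ra$ are independent centered Gaussians of variance at least $c_0^2\ell_{Q'}^d$. So (i) fails for $Q$ with probability at most $0.7^{M^d}\le m^{-3}$.

A centered Gaussian vector $X$ in a Hilbert space satisfies $\mathbb E\exp\big(\|X\|^2/(4\mathbb E\|X\|^2)\big)\le\sqrt2$, by diagonalization and Jensen's inequality. Hence $\|X\|^2\le C\log m\,\mathbb E\|X\|^2$ outside an event of probability $m^{-3}$. For the Hilbert norm $(\|G\|_{L^2(Q)}^2+\ell_Q^{2r}|G|_Q^2)^{1/2}$, evaluation at a point of $Q$ has dual norm at most $C\ell_Q^{-d/2}$. The expected squared dual norm of $\xi1_Q$ is therefore at most $C$, which gives (ii) for $Q$. The same Gaussian bound gives the first part of (iii), and the second part is a $\chi^2$ tail bound. A union bound completes the proof.
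\end{proof}

We work on this event from now on, with these values of $h$ and $M$.

The second lemma bounds the local masses of a projection. It is related to maximum norm bounds for $L^2$ projections on quasi-uniform meshes and point sets \cite{DDW,HNSW}, and it uses the familiar device of conjugating by a weight. Here the neurons need not be separated. The invariance of $T$ under multiplication replaces the usual inverse inequalities.

\begin{lemma}\label{lem:local}
Let $m$ be large, let $T$ be as in \eqref{eq:T}, and suppose that $S$ meets every cube of side $h$. For every $\nu\in L^\infty$ and every cube $Q'$ of side $h/M$,
\[
|\la\psi_{Q'},\Pi\nu\ra|\le CM^{r-d/2}h^d\|\nu\|_{L^\infty}.
\]
\end{lemma}

\begin{proof}
Assume $\|\nu\|_{L^\infty}=1$, and put $[F]=\|F\|_{H^r}+h^{-r}\|F\|_{L^2}$. This norm is equivalent to $\|(h^{-2}-\Delta)^{r/2}F\|_{L^2}$, uniformly in $h$. Hence
\begin{equation}\label{eq:semi}
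\|F\|_{H^{r-s}}\le Ch^s[F]\quad(0\le s\le r),\qquad [\chi F]\le C[F]\quad\text{if }|\nabla^j\chi|\le C_jh^{-j}\text{ for all }j\ge0 .
\end{equation}
The second bound follows from the Leibniz rule at even integer orders and interpolation. By Lemma \ref{lem:part}(i) and (ii),
\begin{equation}\label{eq:poinc}
[F]\le C\|F\|_{H^r}\qquad\text{if $F$ vanishes on }S .
\end{equation}

\textbf{Step 1 (Conjugation by a weight).} Fix $w_0\in Q'$ and $\rho\in[h,1]$. Let $n=\lfloor d/4\rfloor+1$, so that $d/4<n\le r$. Define
\[
z(w)=\frac{ww^T-w_0w_0^T}{\rho},\qquad\vartheta(z)=(1+|z|^2)^n,\qquad\omega(w)=\frac1{\vartheta(z(w))},
\]
where $|z|$ is the Frobenius norm. Since $|z(w)|\asymp\operatorname{dist}(w,w_0)/\rho$ and $4n>d$, we have $\|\omega\|_{L^2}\le C\rho^{d/2}$.

For a multi-index $\beta$, let $P_\beta$ have the kernel $P(w,w')(w'w'^T-ww^T)^\beta$. It is a $|\beta|$-fold commutator of $P$ with entries of $ww^T$. So it has order $2r-|\beta|$ and does not depend on $w_0$ or $\rho$. Taylor's formula for the polynomial $\vartheta$ gives the exact identity
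\[
\omega P\omega^{-1}-P=\sum_{1\le|\beta|\le2n}\rho^{-|\beta|}\chi_\beta P_\beta,\qquad\chi_\beta=\frac{\partial^\beta\vartheta}{\beta!\,\vartheta}\circ z .
\]
Here $|\nabla^j\chi_\beta|\le C_j\rho^{-j}\le C_jh^{-j}$. Since $|\beta|/2\le r$, \eqref{eq:semi} gives
\[
|\la P_\beta F,\chi_\beta F'\ra|\le C\|F\|_{H^{r-|\beta|/2}}\|\chi_\beta F'\|_{H^{r-|\beta|/2}}\le Ch^{|\beta|}[F][F'] .
\]
Therefore, with $C$ independent of $\rho$,
\begin{equation}\label{eq:comm}
|\la(\omega P\omega^{-1}-P)F,F'\ra|\le C\frac h\rho[F][F'] .
\end{equation}

\textbf{Step 2 (Weighted energy estimate).} Let $\eta=\Pi^\perp\nu$, $G=K\eta$ and $F=\omega G$. Then $\omega P\omega^{-1}F=\omega\eta$. Orthogonality means that $G$ annihilates $T$. In particular, $G$ and $F$ vanish on $S$. Also $\omega^2\Pi\nu\in T$, so $\la\omega^2G,\Pi\nu\ra=0$. It follows that
\[
\la\omega P\omega^{-1}F,F\ra=\la\omega^2G,\eta\ra=\la\omega^2G,\nu\ra\le\|\omega\|_{L^2}\|F\|_{L^2}\le C\rho^{d/2}h^r[F].
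\]
By Lemma \ref{lem:K}, \eqref{eq:poinc} and \eqref{eq:comm}, the left side is at least $(c-Ch/\rho)[F]^2$. Take $\rho$ to be a large fixed multiple of $h$. Then $[F]\le Ch^{r+d/2}$.

\textbf{Step 3 (Testing).} The function $\psi_{Q'}/\omega$ is supported in $Q'$, and its $j$-th derivatives are $O((h/M)^{-j})$. Hence $[\psi_{Q'}/\omega]\le C(h/M)^{d/2-r}$. By \eqref{eq:comm} and the boundedness of $P$,
\[
|\la\psi_{Q'},\eta\ra|=|\la\omega P\omega^{-1}F,\psi_{Q'}/\omega\ra|\le Ch^{r+d/2}(h/M)^{d/2-r}=CM^{r-d/2}h^d .
\]
Finally, $\Pi\nu=\nu-\eta$ and $|\la\psi_{Q'},\nu\ra|\le Ch^d$.
\end{proof}

\subsection{Main Theorems}

For both supervised flows we use the variables
\[
\tau=\frac{e^t-1}\alpha,\qquad V=\frac{e^tU}\alpha,\qquad E=V_0+\tau f-V .
\]
A prime denotes $d/d\tau$. Then $V(0)=V_0$ and $E(0)=0$. Since $u-U=\alpha E/(1+\alpha\tau)$,
\begin{equation}\label{eq:E}
E'=-(\partial_tU+U-f),\qquad\|U-u\|\le\|E\|/\tau .
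\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:proj}, $V'=\Pi f$ and $E'=\Pi^\perp f$ almost everywhere, so $\alpha$ has disappeared. Put $Y=E/\tau$, $y=\|Y\|$ and $D=\|\Pi^\perp f\|$. By \eqref{eq:E} it suffices to bound $y$ and $D$. All times below are restricted to the interval of existence.

\textbf{Step 1 (No cell empties).} Let $\tau_*=c_1h^{-d/2}M^{-r}$, with $c_1>0$ small. Then $\tau_*\asymp m^{1/2}(\log m)^{-1-r/d}$. For each cube $Q$ of side $h$, take $Q'$ from Lemma \ref{lem:noise}(i). We claim that for $\tau\le\tau_*$,
\begin{equation}\label{eq:boot}
|\la\psi_{Q'},V(\tau)-V_0\ra|<c_0(h/M)^{d/2}\quad\text{for all these }Q .
\end{equation}

Whenever \eqref{eq:boot} holds, the current set $S$ meets every cube $Q$ of side $h$. This is clear if $o\in Q$. Otherwise $\la\psi_{Q'},V_0\ra=\la\psi_{Q'},\xi\ra$, so $\la\psi_{Q'},V\ra\ne0$, and $V$ is supported in $S$.

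Suppose that \eqref{eq:boot} fails at some time. By continuity there is a first such time $\tau_1\le\tau_*$. Lemma \ref{lem:local} applies at almost every earlier time and gives
\[
|\la\psi_{Q'},V(\tau_1)-V_0\ra|\le C\tau_*M^{r-d/2}h^d=Cc_1(h/M)^{d/2}.
\]
This is a contradiction if $Cc_1<c_0$. So $S$ meets every cube of side $h$ up to time $\tau_*$. Lemma \ref{lem:part}(iii) and integration of $E'$ yield
\begin{equation}\label{eq:early}
D\le Ch^r,\qquad y\le Ch^r\qquad(\tau\le\tau_*).
\end{equation}

\textbf{Step 2 (Monotonicity formula, and part (i)).} Since $V$ and $V_0-\xi$ lie in $T$, we have $\Pi^\perp f=\Pi^\perp Y-\Pi^\perp\xi/\tau$. Hence
\[
Y'=\frac{\Pi^\perp f-Y}\tau=-\frac{\Pi Y}\tau-\frac{\Pi^\perp\xi}{\tau^2}.
\]
The first term on the right does not increase $\|Y\|$. Therefore, almost everywhere,
\begin{equation}\label{eq:mono}
y'\le\frac{\|\Pi^\perp\xi\|}{\tau^2},\qquad D\le y+\frac{\|\Pi^\perp\xi\|}\tau .
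\end{equation}
For $\tau\ge\tau_*$, this and \eqref{eq:early} bound $y$ and $D$ by $Ch^r+2\|\xi\|/\tau_*$. Since $r/d>1/2$, part (i) follows from Lemma \ref{lem:noise}(iii).

\textbf{Step 3 (A nondegenerate target controls the holes).} Assume (a) or (b), and put $\delta=d/(2r)\in(0,1)$. We show that every space \eqref{eq:T} satisfies
\begin{equation}\label{eq:interp}
\|\Pi^\perp\xi\|\le\Lambda(D+h^r)^{1-\delta},\qquad\Lambda=C\sqrt{\log m}.
\end{equation}
Let $\mQ$ be the partition of Lemma \ref{lem:part}. If $\eta\perp T$ and $\|\eta\|=1$, then $G=K\eta$ vanishes on $S$ and $\|G\|_{H^r}\le C$. Lemmas \ref{lem:noise}(ii) and \ref{lem:part}(ii) give $|\la G,\xi\ra|\le C\sqrt{\log m}\sum_Q\ell_Q^r|G|_Q$. Hence
\begin{equation}\label{eq:noiseup}
\|\Pi^\perp\xi\|^2\le C\log m\,\Big(h^{2r-d}+\sum_{Q\text{ large}}\ell_Q^{2r}\Big).
\end{equation}

Let $s_Q=\|\nu_f\|_{L^\infty(Q)}$. For large $Q$, we claim that the hole $Q^\circ$ contains a cube $Q''$ of side at least $c\ell_Q$ on which $\nu_f$ has one sign and $|\nu_f|\ge cs_Q$. Under (a), take $Q''=Q^\circ$. Under (b), we have $|\nu_f|+|\nabla\nu_f|\ge c$. Taylor's formula then gives $\max_{Q^\circ}|\nu_f|\ge c\ell_Q$ for all sufficiently small cubes, and hence for all cubes with a smaller $c$. As $\nu_f$ is Lipschitz, this maximum is comparable to $s_Q$, and $|\nu_f|$ exceeds half of it on a subcube of side at least $c\ell_Q$. This proves the claim.

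Since $\Pi f$ is supported in $S$, we have $|\la\psi_{Q''},\Pi^\perp f\ra|=|\la\psi_{Q''},\nu_f\ra|\ge c\ell_Q^ds_Q$. Lemma \ref{lem:bump} gives
\[
\sum_{Q\text{ large}}\ell_Q^{2r+d}s_Q^2\le CD^2 .
\]
Put $b=2(1-\delta)/\delta=(4k+2)/d$. By H\"older's inequality,
\[
\sum_{Q\text{ large}}\ell_Q^{2r}=\sum_{Q\text{ large}}\big(\ell_Q^{2r+d}s_Q^2\big)^{1-\delta}\big(\ell_Q^ds_Q^{-b}\big)^\delta\le CD^{2(1-\delta)}\Big(\int_\PP|\nu_f|^{-b}\Big)^\delta .
\]
The integral is finite under (a). It is finite under (b) because $b<1$ and zero is a regular value of $\nu_f$. Since $h^{2r-d}=(h^r)^{2(1-\delta)}$, \eqref{eq:noiseup} now gives \eqref{eq:interp}.

\textbf{Step 4 (Part (ii)).} Let $\epsilon=h^r+(2\Lambda/\tau_*)^{1/\delta}$. As $1/(2\delta)=r/d$, we have $\epsilon\le Cm^{-r/d}(\log m)^\kappa$. For $A,x\ge0$ one has $Ax^{1-\delta}\le x/2+(2A)^{1/\delta}$. Apply this with $A=\Lambda/\tau_*$ and $x=D+h^r$. For $\tau\ge\tau_*$, \eqref{eq:mono} and \eqref{eq:interp} then give
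\[
D+h^r\le2(y+\epsilon),\qquad y'\le\frac{2\Lambda(y+\epsilon)^{1-\delta}}{\tau^2}.
\]
Integrating from $\tau_*$ and using \eqref{eq:early}, we get
\[
(y+\epsilon)^\delta\le(y(\tau_*)+\epsilon)^\delta+2\Lambda/\tau_*\le C\epsilon^\delta .
\]
Hence $y\le C\epsilon$ and $D\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Fix a cube on which $\nu_f$ has one sign and $|\nu_f|\ge c$. Divide it into at least $2(m+1)$ cubes of a common side $\ell\asymp m^{-1/d}$. For any $\theta$, at least $m+1$ of them have no point of $S$ in their interior. On each of these, $|\la\psi_Q,f-U\ra|\ge c\ell^d$. Lemma \ref{lem:bump} gives $\|f-U\|^2\ge cm\ell^{2r+d}\ge cm^{-2r/d}$. The second assertion follows from Theorem \ref{thm:main}(ii) and $u(t)-f=e^{-t}(U(0)-f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:damped}]
The damped velocity is not a projection onto $T$, so Lemma \ref{lem:local} does not apply. We count the holes globally instead.

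\textbf{Step 1 (The defect).} Let $\varrho=\partial_tU+U-f$. Let $q=(a,0,\pi)$, regarded as a velocity, so that $Jq=U$. Put $J_\lambda=(J^*J+\lambda^2)^{-1}J^*$ and
\[
D_\lambda^2=\min_\zeta\big(\|J\zeta-f\|^2+\lambda^2|\zeta|^2\big)=\|JJ_\lambda f-f\|^2+\lambda^2|J_\lambda f|^2 .
\]
Then $\dot\theta=J_\lambda f-J_\lambda Jq$. The matrix $J_\lambda J$ is positive semidefinite, so $q\cdot\dot\theta\le|q||J_\lambda f|$. Also $\|Jq-JJ_\lambda Jq\|\le\lambda|q|$, by comparison with $\zeta=q$ in the damped problem with right side $Jq$. Hence
\begin{equation}\label{eq:defect}
\frac d{dt}\lambda|q|\le D_\lambda,\qquad\|\varrho\|\le D_\lambda+\lambda|q| .
\end{equation}
The combination in Lemma \ref{lem:part}(iii) equals $J\zeta$ for a velocity of $(a,\pi)$ with $|\zeta|\le C\sum|c_w|\le C$. Since $\lambda\le Ch^r$,
\begin{equation}\label{eq:Dl}
D_\lambda^2\le Ch^{2r}+C\sum_{Q\text{ large}}\ell_{Q^\circ}^{2r+d}.
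\end{equation}

\textbf{Step 2 (Counting holes).} Let $\ell$ be the least dyadic number with $\ell^{r+d/2}\ge C_2h^r$, where $C_2$ is large. Then $h\le\ell\le1$ for large $m$. With $c_2$ small, put
\[
\tau_*=\frac{c_2\ell^{-d/2}M^{-r}}{\log m},\qquad E_*=h^r\ell^{-d/2}M^{-r}\le\frac{\ell^rM^{-r}}{C_2}.
\]
Up to logarithmic factors, $\tau_*$ equals $m^{r/(2r+d)}$.

Let $\tau\le\tau_*$, and let $Q$ be a hole with $h\le\ell_Q\le\ell$. With $Q'$ from Lemma \ref{lem:noise}(i),
\[
|\la\psi_{Q'},E\ra|=|\la\psi_{Q'},\xi+\tau\nu_f\ra|\ge c_0\ell_{Q'}^{d/2}-C\tau_*\ell_{Q'}^d\ge\tfrac12c_0\ell_{Q'}^{d/2}.
\]
By Lemma \ref{lem:bump}, every disjoint family of such holes satisfies
\begin{equation}\label{eq:holes}
\sum_Q\ell_Q^{2r}\le CM^{2r}\|E\|^2 .
\end{equation}

Suppose that $\|E\|\le E_*$ on $[0,\tau_1]$, where $\tau_1\le\tau_*$. For large $C_2$, \eqref{eq:holes} excludes a hole of side $\ell$ on this interval, and hence any larger hole. Then \eqref{eq:Dl} and \eqref{eq:holes} give
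\[
D_\lambda^2\le Ch^{2r}+C\ell^dM^{2r}E_*^2\le Ch^{2r}.
\]
Since $\alpha\le1$, we have $t\le\log m$ on this interval. By \eqref{eq:defect} and \eqref{eq:E},
\begin{equation}\label{eq:early2}
\lambda|q|\le2\lambda\alpha+Cth^r,\qquad\|E\|\le C\tau h^r\log m .
\end{equation}
For small $c_2$ this gives $\|E(\tau_1)\|\le E_*/2$. By continuity, \eqref{eq:early2} holds on all of $[0,\tau_*]$. With \eqref{eq:E}, this proves the theorem up to time $\tau_*$.

\textbf{Step 3 (Later times).} Put $s=1/(e^t-1)=1/(\alpha\tau)$ and
\[
Z=\big((1+s)U-f,\ \lambda sq\big).
\]
We give such pairs the product Hilbert norm. Since $\dot s=-s(1+s)$,
\[
\dot Z=(1+s)(W-Z),\qquad W=\Big(\varrho,\ \frac s{1+s}\lambda\dot q\Big).
\]
Comparison with $\zeta=sq$ in \eqref{eq:damped} gives $\|W\|^2\le\|\varrho\|^2+\lambda^2|\dot\theta|^2\le\|Z\|^2$. So $\|Z\|$ is nonincreasing.

The first component of $Z$ is $(V_0-E)/\tau$. By \eqref{eq:early2}, Lemma \ref{lem:noise}(iii) and $st\le1$, at time $\tau_*$ we have
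\[
\|Z\|\le C\sqrt{\log m}/\tau_*+Ch^r\log m .
\]
For $\tau\ge\tau_*$, \eqref{eq:E} gives $\|U-u\|\le\|Z\|+\|V_0\|/\tau_*$. This is the required bound.
\end{proof}

In the remaining proofs $U$ and $u$ are functions on $\PP$, as in Section \ref{sec:pde}, and $\|e\|_{H^1}^2=\la\mL e,e\ra$.

\begin{proof}[Proof of Theorem \ref{thm:pde}]
\textbf{Step 1 (Transport of the density).} Let $\nu=R^{-1}u$. Since $\partial_tu=e^{-t\mL}(f-\mL g)$, every $C^j$ norm of $\partial_t\nu$ is $O(e^{-t})$. By hypothesis and compactness, $\Gamma=\nu^2+|\nabla\nu|^2\ge c$ on $[0,\infty)\times\PP$. Define
\[
v=-\frac{\partial_t\nu\,\nabla\nu}\Gamma,\qquad\phi=\frac{\nu\,\partial_t\nu}\Gamma+\operatorname{div}v,\qquad A_0\eta=\phi\eta-\operatorname{div}(v\eta),\qquad A=RA_0R^{-1}.
\]
Then $A_0\nu=\partial_t\nu$, so $Au=\partial_tu$. Every $C^j$ norm of $\phi$ and $v$ is $O(e^{-t})$.

The operator $A$ maps every network into its own tangent space. Indeed,
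\[
\Big\la G,A_0\sum_ia_i\delta_{w_i}\Big\ra=\sum_ia_i(\phi G+v\cdot\nabla G)(w_i).
\]
Thus $AU=J\zeta$ for the velocity $\zeta=(\phi(w_i)a_i,\,v(w_i))_{i\le m}$, and
\begin{equation}\label{eq:zeta}
|\zeta|^2\le Ce^{-2t}(|a|^2+m).
\end{equation}

The operator $A_0$ has order one, and $A_0+A_0^*$ has order zero. By Lemma \ref{lem:K} with constant $p$, the operator $K_1=\mL R^2$ is self-adjoint and pseudodifferential of order $2-2r$. So $K_1A_0+A_0^*K_1=[K_1,A_0]+(A_0+A_0^*)K_1$ also has order $2-2r$. The relevant operator norms are bounded by finitely many derivatives of $\phi$ and $v$. For $F\in H^2$ it follows that
\begin{equation}\label{eq:A}
\|AF\|_{L^2}\le Ce^{-t}\|F\|_{H^1},\qquad|\la\mL F,AF\ra|\le Ce^{-t}\|F\|_{H^1}^2 .
\end{equation}

\textbf{Step 2 (Energy estimate).} Since $k\ge3$, the map $\theta\mapsto U$ is $C^1$ into $H^2$. Let $F=U-u$. Then $J(\dot\theta-\zeta)=\dot F-AF$ and $J\dot\theta+\mL U-f=\dot F+\mL F$. Testing the normal equations of \eqref{eq:nedpde} with $\dot\theta-\zeta$ gives
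\[
\la\dot F+\mL F,\dot F-AF\ra+\lambda^2\dot\theta\cdot(\dot\theta-\zeta)=0 .
\]
By Young's inequality,
\[
\frac d{dt}\|F\|_{H^1}^2+\lambda^2|\dot\theta|^2\le2\la\mL F,AF\ra+\tfrac12\|AF\|_{L^2}^2+\lambda^2|\zeta|^2 .
\]
Put
\[
X(t)=\|F(t)\|_{H^1}^2+\lambda^2\Big(|a(0)|^2+m+\int_0^t|\dot\theta|^2\Big).
\]
We have $|a(t)|^2\le2|a(0)|^2+2t\int_0^t|\dot\theta|^2$. So \eqref{eq:zeta} and \eqref{eq:A} give $\dot X\le C(1+t)e^{-t}X$. The coefficient is integrable on $[0,\infty)$, and Gr\"onwall's inequality gives $X(t)\le CX(0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pde}]
By Lemma \ref{lem:K}, the $H^1$ norm of a function is equivalent to the $H^{1-r}$ norm of its density. Since $r-1>d/2$, Lemmas \ref{lem:bump} and \ref{lem:part} hold with $r-1$ in place of $r$. It suffices to treat large $m$.

Place the neurons so that they meet every cube of some side $h\asymp m^{-1/d}$. Lemma \ref{lem:part}(iii), applied to $\nu_g$ and $S=\{w_1,\dots,w_m\}$, gives outer weights with $|a(0)|\le C$ and $\|U(0)-g\|_{H^1}\le Cm^{-(r-1)/d}$. Theorem \ref{thm:pde} then gives the upper bound. The density of $u(\infty)$ is continuous and not identically zero, so the argument for Corollary \ref{cor:opt} gives the lower bound.
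\end{proof}

\end{document}
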